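\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wd}{\mathcal{W}_d}
\newcommand{\oned}{\mathbf{1}_{N,d}}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^\top}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Distributed equilibrium seeking in aggregative games: linear convergence from one projection inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carnevale, Fabiani, Fele, Margellos and Notarstefano that their distributed algorithm TRADES converges linearly in strongly monotone aggregative games with local constraints.
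We compare the direction used by the agents with the pseudo-gradient at the projected point, rather than at the current one.
A single scalar then bounds both the discretization error and the tracking error, and the inequality characterizing the projection absorbs it.
The argument needs no auxiliary systems, comparison matrix or small-gain condition.
It has one explicit stepsize condition and covers every convex combination parameter in $(0,1]$, so the combination step can be omitted altogether.
\end{abstract}

\section{Introduction}

Nash equilibrium (NE) seeking over networks arises when self-interested agents share an infrastructure but communicate only with their neighbors.
In \emph{aggregative} games~\cite{jensen}, the agents interact through one global quantity, which a distributed algorithm has to estimate while the strategies are still changing.

For these games, \cite{koshal} pairs projected gradient steps of diminishing size with dynamic average consensus.
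Carnevale, Fabiani, Fele, Margellos and Notarstefano~\cite{source} study a related scheme, TRADES, which has a constant stepsize $\gamma$ and moves a fraction $\delta$ of the way to the projected point.
Their main result~\cite[Th.~III.4]{source} is linear convergence for small $\gamma$ and $\delta$.
Its proof changes coordinates, takes Lyapunov functions for a boundary layer system and a reduced system from~\cite{tracking}, and merges them through the singular perturbation theorem~\cite[Th.~II.5]{tracking}.
An operator-theoretic theorem of this kind, with an explicit bound on $\delta$, has recently been given in~\cite{timescale}.

The most direct earlier argument that we know is in~\cite{zhu}, for the arithmetic mean and a slight variant of the scheme.
It bounds the strategy and tracking errors in terms of each other, and then tunes both parameters so that a $2\times2$ matrix is Schur.
A $3\times3$ matrix plays this role for aggregative optimization in~\cite{camisa}, and a small-gain condition does so in continuous time in~\cite{liang}.
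In~\cite{huang}, a linear rate is obtained with several communication rounds per iteration, or with one round under an additional condition.

In this paper we prove the theorem of~\cite{source} from a single scalar inequality, which already has the form of a contraction.
Two known ideas are used.
The first is to apply monotonicity at the new point, as in the analysis of the centralized projection method in~\cite{khanh}.
The second is to absorb gradient errors with the squared step length supplied by the projection.
This is done for delayed gradients in~\cite{aytekin}, the closest precedent for our technique, and in a related way for gradient tracking in~\cite{sonata}, both in optimization.
Our contribution is to combine them through the scalar $r$ in~\eqref{eq:r}, which leaves no interconnection to analyze.
The proof also shows that $\delta$ need not be small, as discussed in \S\ref{sec:revisited}.

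\textit{Notation}:
The norm $\norm{\cdot}$ is Euclidean, $\col(\cdot)$ stacks vectors, and $\oned\coloneqq 1_N\otimes I_d$.
The matrix $\Pi\coloneqq I-\oned\oned\T/N$ is the orthogonal projector onto $\{v\in\R^{Nd}\mid\oned\T v=0\}$.
The projection $p=P_X[u]$ of $u$ onto a nonempty closed convex set $X$ satisfies $(p-u)\T(p-y)\le0$ for all $y\in X$.

\section{Problem setup}

We follow the setting of~\cite{source}.
Agent $i\in\cI\coloneqq\{1,\dots,N\}$ picks $x_i\in X_i\subseteq\R^{n_i}$ so as to minimize $J_i(x_i,\sigma(x))$, where $x\coloneqq\col(x_1,\dots,x_N)\in\R^n$ and
\[
  \sigma(x)\coloneqq\frac1N\sum_{i\in\cI}\phi_i(x_i).
\]
The costs $J_i:\R^{n_i}\times\R^d\to\R$ and the possibly nonlinear aggregation rules $\phi_i:\R^{n_i}\to\R^d$ are differentiable.
We write $X\coloneqq\prod_i X_i$, $\phi(x)\coloneqq\col(\phi_1(x_1),\dots,\phi_N(x_N))$, and $\sigma_{-i}(x)\coloneqq\frac1N\sum_{j\ne i}\phi_j(x_j)$.

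\begin{definition}[Nash equilibrium]
A point $\xs\in X$ is an NE if, for every $i\in\cI$, $\xs_i$ minimizes $J_i(\cdot,\phi_i(\cdot)/N+\sigma_{-i}(\xs))$ over $X_i$.
\end{definition}

\section{Nash equilibrium seeking algorithm}

\subsection{Algorithm description and main result}

Communication takes place on a directed graph.
Agent $i$ hears from the agents in a set $\cN_i$ that contains $i$, and the weight matrix $\cW=[w_{ij}]$ has $w_{ij}>0$ for $j\in\cN_i$ and $w_{ij}=0$ otherwise.
Let $\Wd\coloneqq\cW\otimes I_d$.

Agent $i$ stores $z_i^t\in\R^d$ and estimates $\sigma(x^t)$ by $\phi_i(x_i^t)+z_i^t$.
Given an estimate $s_i$, it computes the direction
\[
  \tilde F_i(x_i,s_i)\coloneqq\nabla_1J_i(x_i,s_i)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s_i),
\]
where $\nabla_k$ is the gradient in the $k$-th argument.
With $\tilde F$ denoting the stack of the $\tilde F_i$, TRADES~\cite{source} is the iteration
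\begin{subequations}\label{eq:alg}
\begin{align}
  x^{t+1}&=(1-\delta)x^t+\delta P_X\big[x^t-\gamma\tilde F(x^t,\phi(x^t)+z^t)\big],\label{eq:x}\\
  z^{t+1}&=\Wd z^t+(\Wd-I)\phi(x^t).\label{eq:z}
\end{align}
\end{subequations}
Exact estimates would give the \emph{pseudo-gradient} $F(x)\coloneqq\tilde F(x,\oned\sigma(x))$, whose blocks are $F_i(x)=\nabla_{x_i}J_i(x_i,\sigma(x))$.

The following hypotheses are all made in~\cite{source}.
That paper also imposes separate Lipschitz bounds on $\nabla_1J_i$ and $\nabla_2J_i$, which we do not need.

\begin{assumption}[Feasible sets]\label{ass:sets}
Every $X_i$ is a nonempty closed convex set.
\end{assumption}

\begin{assumption}[Monotonicity and Lipschitz bounds]\label{ass:game}
There are $\mu,\beta_1,\beta_3>0$ such that
\[
  (F(x)-F(x'))\T(x-x')\ge\mu\norm{x-x'}^2
\]
for all $x,x'\in\R^n$, each map $(x_i,y)\mapsto\tilde F_i(x_i,\phi_i(x_i)/N+y)$ is $\beta_1$-Lipschitz on $\R^{n_i}\times\R^d$, and each $\phi_i$ is $\beta_3$-Lipschitz.
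\end{assumption}

As recalled in~\cite{source}, the game then has exactly one NE $\xs$~\cite[Th.~2.3.3]{facchinei}.
The agents' first-order conditions give $F(\xs)\T(p-\xs)\ge0$ for $p\in X$, and hence
\begin{equation}\label{eq:mono}
  F(p)\T(p-\xs)\ge\mu\norm{p-\xs}^2\quad\text{for all }p\in X.
\end{equation}

\begin{assumption}[Network]\label{ass:net}
The graph is strongly connected, and all rows and columns of $\cW$ sum to one.
\end{assumption}

A standard consequence is that we can fix $\rho\in[\frac12,1)$ with
\begin{equation}\label{eq:rho}
  \norm{\Wd v}\le\rho\norm{v}\quad\text{whenever }\oned\T v=0.
\end{equation}
Indeed, Jensen's inequality gives $\norm{\Wd v}^2\le\sum_{i,j}w_{ij}\norm{v_j}^2=\norm{v}^2$.
Equality forces $v_j=v_i$ whenever $j\in\cN_i$, so that all blocks agree and $v=0$.
Compactness of the unit sphere then yields~\eqref{eq:rho}.

To state the result, set $L\coloneqq\beta_1(1+2\beta_3)$ and $c\coloneqq\rho(1-\rho)$, and define the tracking error and the total error by
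\begin{align*}
  \eps^t&\coloneqq\phi(x^t)+z^t-\oned\sigma(x^t)=z^t+\Pi\phi(x^t),\\
  V^t&\coloneqq\norm{x^t-\xs}^2+c\,\norm{\eps^t}^2/\beta_3^2.
\end{align*}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:sets}--\ref{ass:net} hold, and let
\begin{equation}\label{eq:step}
  0<\delta\le\bar\delta\coloneqq1,\qquad
  0<\gamma\le\bar\gamma\coloneqq\frac{\mu(1-\rho)^2}{L^2+\mu^2}.
\end{equation}
For every $(x^0,z^0)\in X\times\R^{Nd}$ with $\oned\T z^0=0$ and every $t\ge0$, the iterates of~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:decay}
  V^{t+1}\le\Big(1-\frac{\delta\gamma\mu}{1+\gamma\mu}\Big)V^t.
\end{equation}
In particular, $\norm{x^t-\xs}\le a_1e^{-a_2t}$ for any $a_1\ge\sqrt{V^0}$ and $a_2\coloneqq\delta\gamma\mu/(2+2\gamma\mu)$.
\end{theorem}

This is~\cite[Th.~III.4]{source} with explicit constants.
The statement there lists $a_1,a_2$ together with $\bar\gamma,\bar\delta$, but it must be read with $a_1$ depending on the initial state and $a_2$ on $\delta\gamma$, as they do here.
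Indeed, $X=\R^n$ and $J_i=\frac\mu2\norm{x_i}^2$ give $\xs=0$ and $x^t=(1-\delta\gamma\mu)^tx^0$, so neither dependence can be removed.

\subsection{Proof of Theorem~\ref{th:main}}

Fix $t$, omit this index, and mark quantities at time $t+1$ by a plus sign.
Let $g\coloneqq\tilde F(x,\phi(x)+z)$ and $p\coloneqq P_X[x-\gamma g]$, so that $x^+=(1-\delta)x+\delta p$.
Define
\begin{equation}\label{eq:r}
  b\coloneqq\norm{\eps}/\beta_3,\qquad r\coloneqq\rho b+\norm{p-x}.
\end{equation}
Then $V=\norm{x-\xs}^2+cb^2$.
We proceed in three steps.

\smallskip
\emph{1. Bounding the errors with $r$:}
The update~\eqref{eq:z} preserves $\oned\T z=0$, so $\oned\T\eps=0$.
Since $\Wd\oned=\oned$, it can be written as $z^+=\Wd\eps-\Pi\phi(x)$.
This gives the usual tracking recursion $\eps^+=\Wd\eps+\Pi(\phi(x^+)-\phi(x))$, and by~\eqref{eq:rho},
\begin{equation}\label{eq:track}
  b^+\le\rho b+\delta\norm{p-x}\le(1-\delta)b+\delta r.
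\end{equation}
Next, $g_i$ and $F_i(p)$ are the values of the $\beta_1$-Lipschitz map of Assumption~\ref{ass:game} at $(x_i,\sigma_{-i}(x)+\eps_i)$ and $(p_i,\sigma_{-i}(p))$.
As $\sigma_{-i}$ is $(\beta_3/\sqrt N)$-Lipschitz by Cauchy--Schwarz,
\[
  \norm{g_i-F_i(p)}\le\beta_1\big(\norm{p_i-x_i}+\tfrac{\beta_3}{\sqrt N}\norm{p-x}+\norm{\eps_i}\big).
\]
Taking the Euclidean norm over $i$ and using $\rho\ge\frac12$, we get
\begin{equation}\label{eq:grad}
  \norm{g-F(p)}\le\beta_1(1+\beta_3)\norm{p-x}+\beta_1\beta_3b\le Lr.
\end{equation}

\smallskip
\emph{2. Projection inequality:}
Since $\xs\in X$, we have $(p-x+\gamma g)\T(p-\xs)\le0$.
By~\eqref{eq:mono}, \eqref{eq:grad} and Young's inequality,
\begin{align*}
  &\norm{p-\xs}^2+\norm{p-x}^2-\norm{x-\xs}^2\\
  &\qquad=2(p-x)\T(p-\xs)\le-2\gamma g\T(p-\xs)\\
  &\qquad\le-2\gamma\mu\norm{p-\xs}^2+2\gamma Lr\norm{p-\xs}\\
  &\qquad\le-\gamma\mu\norm{p-\xs}^2+\gamma L^2r^2/\mu.
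\end{align*}
Moreover, $\norm{p-x}^2=(r-\rho b)^2\ge(1-\rho)r^2-cb^2$, because $2rb\le r^2+b^2$.
Substituting this gives
\[
  (1+\gamma\mu)\norm{p-\xs}^2+(1-\rho-\gamma L^2/\mu)\,r^2\le V.
\]
Since $1-\rho=c+(1-\rho)^2$, condition~\eqref{eq:step} makes the coefficient of $r^2$ at least $c+\gamma\mu\ge(1+\gamma\mu)c$.
Therefore
\begin{equation}\label{eq:key}
  \norm{p-\xs}^2+cr^2\le\frac{V}{1+\gamma\mu}.
\end{equation}

\smallskip
\emph{3. Convex combination:}
From $x^+=(1-\delta)x+\delta p$, the bound~\eqref{eq:track}, and convexity of the square,
\[
  V^+\le(1-\delta)V+\delta\big(\norm{p-\xs}^2+cr^2\big).
\]
Together with~\eqref{eq:key}, this is~\eqref{eq:decay}.
Finally, $\norm{x^t-\xs}^2\le V^t\le(1-2a_2)^tV^0\le e^{-2a_2t}V^0$.
\hfill$\square$

\section{The convex combination step revisited}
\label{sec:revisited}

The comparison proofs in~\cite{zhu,camisa} have four ingredients:
(i) the tracking recursion;
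(ii) a perturbed contraction estimate for the centralized projected gradient map;
(iii) a bound on the step in terms of the distance to $\xs$ and the tracking error; and
(iv) a stability analysis of the resulting coupled inequalities.
In~\cite{source}, the counterparts of (iii) and (iv) lie inside the singular perturbation theorem.
The proof above keeps (i), uses the projection inequality in place of (ii), and needs neither (iii) nor (iv).

Ingredient (iii) is also what restricts $\delta$.
It relies on estimates such as $\norm{p-x}\le\norm{p-\xs}+\norm{x-\xs}$, whose right-hand side does not vanish with $\gamma$, so the loop gain has to be reduced by a second parameter.
Accordingly, \cite[Prop.~2]{zhu} limits $\delta$ to the order of $\mu(1-\rho)/L$ on slowly mixing graphs, \cite[Rem.~2]{zhu} allows $\delta=1$ only on sufficiently well connected ones, and~\cite{source} regards the combination step as crucial for constant parameters.
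In Step~2, by contrast, $\norm{p-x}^2$ appears with the favorable sign and never has to be bounded from above.

The proof also applies when the agents mix their estimates before computing $g$, as in~\cite{koshal,zhu}.
This only replaces $\eps$ by $\Wd\eps$ in the derivation of~\eqref{eq:grad}, and $\norm{\Wd\eps}\le\norm{\eps}$.

A small $\delta$ remains useful, since it permits a stepsize that does not depend on the graph.

\begin{corollary}
The conclusions of Theorem~\ref{th:main} hold, with $c=\frac14$ in $V^t$, if~\eqref{eq:step} is replaced by
\[
  0<\delta\le2(1-\rho),\qquad0<\gamma\le\frac{\mu}{4(L^2+\mu^2)}.
\]
\end{corollary}

\emph{Proof:}
Repeat the proof with $\frac12$ in place of $\rho$ in the definitions of $r$, $c$ and $\bar\gamma$.
The bound~\eqref{eq:rho} is used only in~\eqref{eq:track}, and $\rho b+\delta\norm{p-x}\le(1-\delta)b+\delta r$ still holds because $\rho\le1-\delta/2$.
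\hfill$\square$

\smallskip
The largest parameters in the corollary give $a_2\ge(1-\rho)\mu^2/(5L^2+5\mu^2)$, which is linear in the gap $1-\rho$.

\section{Conclusion}

Linear convergence of TRADES follows from the tracking recursion and one projection inequality, once monotonicity is applied at the projected point.
The argument gives an explicit stepsize and rate under the hypotheses of~\cite{source}, and it holds with or without the convex combination step.

\end{document}
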